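# The Worst-Case Cost of Coupling the Metropolis–Hastings Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Metropolis–Hastings transitions can be coupled maximally with a bounded expected number of target evaluations. We ask how many evaluations it takes to couple two whole chains until they meet. The answer depends on a number $K$ that bounds the ratio of transition density to target density on a fixed fraction of stationary steps. For every such chain with a spectral gap, we give an exact coupling that, suitably tuned, meets from warm starts after about $K^{1/2}$ evaluations in expectation. A lag-one coupling from a common start drawn from the target needs about $K^{1/4}$. These bounds omit factors polynomial in the relaxation time and $\log K$, and in the second case the inverse rejection rate. We then prove that no coupling procedure, Markovian or not, can lower either exponent in the worst case. This holds even for random walk Metropolis on smooth targets with relaxation time polynomial in the dimension $d$. The hard targets are not log-concave. One family has relaxation time $O(d\log^6 d)$ and still requires superpolynomially many evaluations.

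## 1 Introduction

Coupled Markov chains yield unbiased estimators and convergence diagnostics for Markov chain Monte Carlo (Glynn and Rhee, 2014; Biswas et al., 2019; Jacob et al., 2020). These methods need a coupling that meets quickly and can be simulated. For the Metropolis–Hastings (MH) algorithm, O'Leary, Wang, and Jacob (2020) solved the one-step problem: they attain the largest possible meeting probability with a few target evaluations on average. In their experiments, however, some of these couplings have meeting times that appear to grow exponentially with dimension. They close by asking for practical non-Markovian couplings.

There is reason to hope for a general solution. Griffeath (1975) showed that every chain has a coupling that meets exactly as fast as its marginal laws merge. If something similar could be simulated cheaply, any rapidly mixing sampler would come with an efficient coupling. We show that this is impossible, and we find the exponents that govern the worst-case number of target evaluations.

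Section 2 defines the cost of a coupling and an effective number of states $K$. Section 3 gives two exact couplings for MH chains with a spectral gap. Up to factors polynomial in $\log K$ and the other parameters of the chain, they cost $K^{1/2}$ from warm starts, and $K^{1/4}$ with lag one from a common stationary start. The second requires a positive rejection rate. Section 4 constructs smooth, non-log-concave targets on which random walk Metropolis mixes rapidly and both exponents are optimal among all coupling procedures. Section 5 discusses what remains open. The longer proofs are in the appendix.

## 2 Metropolis–Hastings Couplings and Their Cost

### 2.1 Setting and Definitions

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

Let $P$ be an MH kernel on a Polish space with target density $\pi$. We work on the set where $\pi>0$. Proposals are non-atomic with density $q(x,\cdot)$, and $a(x,y)$ is the acceptance probability. Put $f=qa$, let $r(x)=1-\int f(x,y)\,dy$ be the rejection probability, and let $\bar r=\pi(r)$. Define

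$$k(x,y)=\frac{f(x,y)}{\pi(y)}=\frac{q(x,y)}{\pi(y)}\wedge\frac{q(y,x)}{\pi(x)}.$$

This function is symmetric, can be computed up to a constant factor, and satisfies $\int k(x,y)\pi(dy)\le1$.

For $\gamma,\beta\in(0,1]$ and $K\ge1$, we call $P$ a **$(\gamma,\beta,K)$-chain** if

$$\|P\|_{L^2_0(\pi)}\le1-\gamma\qquad\text{and}\qquad\iint k_K\,d\pi\,d\pi\ge\beta,\quad\text{where }k_K=k\,1(k\le K).$$

Here $L_0^2(\pi)$ is the space of square-integrable functions with mean zero. The second condition says that, with probability at least $\beta$, a stationary step is an accepted move with $k\le K$. It holds for some finite $K$ whenever $\beta$ is below the stationary acceptance rate. We view $K$ as an effective number of states. For comparison, simple random walk on a cubic graph with $n$ vertices has $k=n/3$ on every edge.

An **evaluation** at $x$ returns the unnormalized target at $x$, together with whatever is needed to sample and evaluate $q(x,\cdot)$. In our lower bounds it also returns all derivatives of the target at $x$.

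A **coupling procedure** with lag $L\ge0$ is a randomized algorithm that receives $(X_0,Y_0)$, makes evaluations at points of its choice, and outputs the states of two paths in order. Each path must be marginally a Markov chain with kernel $P$. At some point the procedure announces a time $\tau$, having output $X_{0:\tau+L}$ and $Y_{0:\tau}$, such that $X_{t+L}=Y_t$ for all $t\ge\tau$. Its **cost** $\mathcal C$ is the number of evaluations made before the announcement, where each output state counts as an evaluation at that state. Other computation is free. A procedure may look ahead, discard trial paths, and use any amount of memory.

### 2.2 Status Quo

Existing guarantees for efficient couplings use geometric structure. Papp and Sherlock (2022) design couplings of random walk Metropolis through scaling limits. Bou-Rabee and Oberdörster (2023) treat Metropolis-adjusted chains whose unadjusted versions contract. Papp and Power (2026) show that unbiased estimation is efficient once a contractive coupling is available.

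Negative results have concentrated on Markovian couplings. Kumar and Ramesh (2001) give a rapidly mixing chain for which all of them are exponentially slow; see also Burdzy and Kendall (2000). Non-Markovian couplings can overcome such barriers (Hayes and Vigoda, 2003). Bhatnagar et al. (2011) prove hardness for the different task of deciding whether a chain has mixed.

The closest work to ours is Biswas, Pyne, and Rubinfeld (2021), on local access to random walks on regular graphs. They approximate bridges by joining colliding walks, at a cost of roughly $\sqrt n$ probes on an $n$-vertex expander. They also prove a nearly matching lower bound on random regular graphs, by a birthday argument of the kind used by Goldreich and Ron (2002). We use both ideas.

Our setting adds three difficulties. The marginals must be exact, although independent continuous paths do not collide. The graph must be hidden in a smooth target of full support without destroying the spectral gap. Finally, chains with a common start need not discover a path between distant points, so their lower bound requires a different argument.

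## 3 General-Purpose Couplings

### 3.1 $\bar P_{\mathrm B}$, a Block Coupling from Forward and Backward Paths

We couple blocks of $2T+1$ steps. Their endpoint densities are intractable, so we pass to a larger space on which the relevant density ratio can be computed. On that space we apply the full-kernel maximal coupling of O'Leary et al. (2020, Algorithm 3). The enlargement combines the pseudo-marginal device (Andrieu and Roberts, 2009) with a forward–reverse density estimate (Milstein et al., 2004).

Fix states $x,y$ and integers $T,M\ge1$. Let $\mathbf P_x$ be the law of a $T$-step path from $x$. A configuration $\omega$ consists of a point $z$ and $3M$ paths. Its reference law is

$$\Lambda(d\omega)=\pi(dz)\prod_{i=1}^M\mathbf P_x(du^i)\,\mathbf P_y(dw^i)\,\mathbf P_z(dv^i).$$

We never need to sample $\Lambda$. Define

$$A_x(\omega)=\frac1{M^2}\sum_{i,j}k(u^i_T,v^j_T),\qquad A_y(\omega)=\frac1{M^2}\sum_{i,j}k(w^i_T,v^j_T).$$

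The normalizing constant of $\pi$ cancels from $A_y/A_x$. Once the paths are drawn, the sums require no new target evaluations.

**Algorithm 1.** Draw a path from $x$ and a configuration.

1. Run the chain from $x$ to obtain $X_{0:2T+1}$.
2. If $X_{T+1}=X_T$, set $\omega=\dagger$.
3. Otherwise:
   - (a) Draw $I,J$ independently and uniformly from $\{1,\dots,M\}$.
   - (b) Set $z=X_{2T+1}$, $u^I=X_{0:T}$, and $v^J=(X_{2T+1},\dots,X_{T+1})$.
   - (c) Draw the other $3M-2$ paths independently from their laws under $\Lambda$ given $z$.
4. Return $(X_{0:2T+1},\omega)$.

To run Algorithm 1 from $y$, exchange the roles of $(x,u)$ and $(y,w)$.

**Algorithm 2.** Draw a pair of blocks from $\bar P_{\mathrm B}((x,y),\cdot)$, for $x\ne y$.

1. Draw $(X,\omega)$ by Algorithm 1 from $x$, and draw $U\sim\mathrm{Unif}[0,1]$.
2. If $\omega\ne\dagger$ and $UA_x(\omega)\le A_y(\omega)$, draw $(i,j)$ with probability proportional to $k(w^i_T,v^j_T)$. Let $Y$ be $w^i$ followed by the reversal of $v^j$.
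3. Otherwise, repeatedly draw $(Y,\omega')$ by Algorithm 1 from $y$ and $U'\sim\mathrm{Unif}[0,1]$, until $\omega'=\dagger$ or $U'A_y(\omega')>A_x(\omega')$.
4. Return $(X,Y)$.

**Proposition 1.** *For all $T$ and $M$, the outputs of Algorithm 2 are MH paths from $x$ and $y$. Their endpoints agree with probability at least $\Lambda(A_x\wedge A_y)$. The expected cost is $O(MT)$.*

*Proof.* By reversibility, on the event $X_{T+1}\ne X_T$ the two halves of the path in Algorithm 1 have joint measure
$$\mathbf P_x(du)\,k(u_T,v_T)\,\pi(dz)\,\mathbf P_z(dv).$$
Hence $(\omega,I,J)$ has measure $M^{-2}k(u^I_T,v^J_T)\Lambda(d\omega)$ on this event, and $\omega$ has density $A_x$ with respect to $\Lambda$. Likewise, a run from $y$ gives density $A_y$. The conditional law $\mathsf R(\omega,\cdot)$ of its path given $\omega$ is the law used in Step 2 of Algorithm 2.

Step 2 therefore contributes the measure $\mu=\int(A_x\wedge A_y)(\omega)\,\mathsf R(\omega,\cdot)\,\Lambda(d\omega)$ to the law of $Y$. Its mass is $p=\Lambda(A_x\wedge A_y)$. The paths discarded by one trial of Step 3 also have measure $\mu$. Step 3 is reached with probability $1-p$, so it contributes the MH path law from $y$ minus $\mu$. Thus $Y$ has the correct law, as does $X$.

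Both paths end at $z$ in Step 2. Each trial of Step 3 succeeds with probability $1-p$, so Algorithm 1 is called at most twice in expectation. Each call makes at most $3MT+1$ MH transitions. ∎

We iterate Algorithm 2 until the endpoints agree, and then move the chains together. The saving comes from the $M^2$ pairs formed by $O(M)$ paths: about $K$ pairs suffice to keep $A_x$ and $A_y$ away from zero. For a sufficiently large absolute constant $C_0$, set

$$T=\Big\lceil\frac{C_0}{\gamma\beta}\log\frac{2K}{\gamma\beta}\Big\rceil,\qquad M=\Big\lceil\frac{100\sqrt K}{\beta}\Big\rceil.\tag{1}$$

**Theorem 1.** *Let $P$ be a $(\gamma,\beta,K)$-chain. Let $(X_0,Y_0)$ have any joint law whose marginals are at most $W\pi$. With lag zero and the tuning (1), iterating $\bar P_{\mathrm B}$ gives*

$$\mathbb P\big(\tau>j(2T+1)\big)\le2W2^{-j}+e^{-\beta j/16}\qquad(j\ge1),$$

$$\mathbb E\,\mathcal C=O\Big(K^{1/2}\,\frac T\beta\Big(\frac1\beta+\log W\Big)\Big).$$

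For fixed $\beta$ and $W$, the mean meeting time is $O(\gamma^{-1}\log(2K/\gamma))$, with no assumption on the geometry of the target. The proof is in Appendix A.1.

### 3.2 $\bar P_{\mathrm H}$, a Lagged Coupling through Holding Times

Unbiased estimation allows both chains to start at the same point, with one running a step ahead. The second chain can then follow the accepted states of the first and try to catch up during rejections. This is in the spirit of the Ornstein coupling (Lindvall, 1992). It succeeds slowly, so we eventually switch to $\bar P_{\mathrm B}$.

**Algorithm 3.** The lag-one coupling $\bar P_{\mathrm H}$ from $X_0=Y_0$.

1. Start a shared list with $\xi_0=X_0$. To *advance* a chain at list position $i$, make a fresh MH proposal and acceptance decision at $\xi_i$. On rejection, stay. On acceptance, move to $\xi_{i+1}$, first setting $\xi_{i+1}$ to the proposal if it is not yet defined.
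2. Advance $X$ once.
3. Advance both chains independently until their list positions agree, or until $\lceil\sqrt K\rceil$ such steps have been made.
4. If the chains have met, move them together. Otherwise iterate $\bar P_{\mathrm B}$ from their current states, using fresh randomness.

**Theorem 2.** *Let $P$ be a $(\gamma,\beta,K)$-chain with $\bar r>0$, and let $X_0=Y_0\sim\pi$. Algorithm 3 is a coupling procedure with lag one. With the tuning (1),*

$$\mathbb E\,\mathcal C=O\Big(K^{1/4}\,\frac{T}{\gamma\beta\sqrt{\bar r}}\Big(\frac1\beta+\log K\Big)\Big).$$

The proof is in Appendix A.2. Both couplings have exact marginals under any tuning. The values of $\gamma,\beta,K$ are needed only for the performance guarantees.

## 4 Examples on Which Every Coupling Is Expensive

### 4.1 An Expander Hidden in a Smooth Target

Our targets concentrate on thin tubes around the edges of an unknown graph. A light funnel leads back to the tubes from the rest of space, so that the chain has a spectral gap on all of $\mathbb R^d$.

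Fix integers $m,s,d$ with $m_0\le m\le d/2$ and $s\ge m$, where $m_0$ is a large absolute constant. Put $\rho=s^2$ and $R=s^3$, and let $n$ be the largest even integer not exceeding $s^{m/5}$. Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$.

**Lemma 1.** *There are points $z_1=0,z_2,\dots,z_n\in\mathbb R^m$, at mutual distances at most $R$, such that the segments $[z_u,z_v]$ and $[z_{u'},z_{v'}]$ are more than $6\rho$ apart whenever $u,v,u',v'$ are distinct.*

*Proof.* Draw the points independently and uniformly from a ball of radius $R/2$. Divide each segment into $s$ equal parts. Each grid point gives weight at least $1/2$ to one endpoint. Conditioning on all the other points shows that it lies within $7\rho$ of a given grid point of a segment with different endpoints with probability at most $(14\rho/(R/2))^m=(28/s)^m$. The union bound is at most
$$n^4(s+1)^2(28/s)^m\le(s+1)^2(28s^{-1/5})^m<1.$$
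Every point of a segment is within $\rho/2$ of a grid point, so some draw has the required separation. Translate it to make $z_1=0$. ∎

Fix these points. Let $G$ be a cubic multigraph on $\{1,\dots,n\}$ given by an ordered triple of perfect matchings. Let $\mathcal G$ be the set of triples whose adjacency matrix has second largest eigenvalue at most $2.9$. By Friedman (2008, Theorem 1.3), three independent uniform matchings give a member of $\mathcal G$ with probability $1-O(1/n)$.

On the segment of each edge of $G$, place $R+1$ equally spaced centers, including both endpoints. List all centers with multiplicity as $c_1,\dots,c_{n_c}$, where $n_c=\frac32n(R+1)$.

For the funnel, put $a_0=4\sqrt m$. Choose a smooth function $h$ with $h(0)=0$ whose derivative is nonincreasing, equals $1$ on $[0,a_0]$, and equals $1/R$ on $[2a_0,\infty)$. Let $V(x')=\int_0^{|x'|}h(t)\,dt$. Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Writing $\varphi_j$ for the standard Normal density on $\mathbb R^j$, define $\pi_G\propto p_G$ by

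$$p_G(x)=\Big[\varphi_m(0)e^{-V(x')}+\sum_{i=1}^{n_c}\varphi_m(x'-c_i)\,\chi\Big(\frac{|x'-c_i|}\rho\Big)\Big]\varphi_{d-m}(x'').\tag{2}$$

Let $P_G$ be random walk Metropolis for $\pi_G$ with proposals $\mathrm N(x,I_d/d)$.

**Proposition 2.** *For $G\in\mathcal G$, the density $\pi_G$ is positive and $C^\infty$. It satisfies $\|\nabla^2\log\pi_G\|\le Cs^4$ everywhere and has Poincaré constant at most $Cs^6$. The kernel $P_G$ has $\bar r\ge c$ and is a $(\gamma,\beta,K)$-chain with*

$$\gamma=\frac c{ds^6},\qquad\beta=\frac14,\qquad K=4nR\,(e\sqrt d)^d.$$

See Appendix A.3 for the proof.

### 4.2 Lower Bounds

The procedure in the next theorem may know every part of the construction except $G$. It needs to be valid only on this family of rapidly mixing chains.

**Theorem 3.** *Fix a coupling procedure valid for $P_G$ for every $G\in\mathcal G$. Let $G$ be uniform on $\mathcal G$.*

*(a) Suppose $X_0,Y_0$ are independent draws from $\pi_G$. For every $N\ge1$, the probability that the two paths output within the first $N$ evaluations have any state in common is at most $CN^2/n$. Consequently, for every lag,*
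$$\mathbb E\,\mathcal C\ge c\,n^{1/2}.$$
*If each path law is only required to be within total variation distance $\delta$ of the correct law, the probability bound becomes $CN^2/n+2\delta$.*

*(b) Suppose $X_0=Y_0\sim\pi_G$. For every lag $L\ge1$,*
$$\mathbb E\,\mathcal C\ge\frac{c\,n^{1/4}}{(ds^6\log K)^3}.$$

In part (a), a meeting exhibits a path in $G$ between two random vertices, while each evaluation reveals at most six edges. In part (b), the explored graph is a forest until a cycle is found. Distance from the start then acts as a noisy clock, which distinguishes time $N$ from time $N+L$ with advantage of roughly $N^{-1/2}$ or more. The proofs are in Appendices A.4 and A.5.

**Corollary 1.** *(i) Fix $\varepsilon>0$. For all large $d$ there is a family of smooth targets on $\mathbb R^d$ whose random walk Metropolis kernels are $(\gamma,\frac14,K)$-chains, with $1/\gamma$ polynomial in $d$, $\log K$ of order $d\log d$, and $\bar r\ge c$, and with the following property. From independent stationary starts, every coupling procedure has expected cost at least $K^{1/2-\varepsilon}$ on some member. From a common stationary start, every procedure with positive lag has expected cost at least $K^{1/4-\varepsilon}$ on some member.*

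*(ii) For all large $d$ there is a family with $\|\nabla^2\log\pi\|=O(\log^4d)$, Poincaré constant $O(\log^6d)$, and relaxation time $O(d\log^6d)$. From independent stationary starts, every coupling procedure has expected cost at least $c\,d^{(\log\log d)/10}$ on some member.*

*Proof.* For (i), take $m=\lfloor d/2\rfloor$ and $s=d^b$ with an integer $b>5/\varepsilon$. Then $n=K^{b/(b+5)+o(1)}$, and every fixed power of $d$ is $K^{o(1)}$. For (ii), take $m=s=\lceil\log d\rceil$. In both cases apply Proposition 2 and Theorem 3. ∎

On the family in (i), Theorems 1 and 2 give costs $K^{1/2+o(1)}$ and $K^{1/4+o(1)}$. Both exponents are therefore optimal. The relaxation time in (ii) is within logarithmic factors of the order $d$ attained on a standard Normal target.

## 5 Discussion

Smoothness and a Poincaré inequality do not guarantee that a sampler can be coupled efficiently. On the targets of Corollary 1, couplings with polynomial meeting times exist, and Algorithm 2 simulates one exactly. The obstacle is the number of evaluations needed to find the meeting paths. It persists with derivatives of every order, with unlimited look-ahead, and, from independent starts, with approximate marginals. An efficient general coupling must therefore use more about the target than smoothness and rapid mixing.

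These are worst-case results. Since $K$ is typically at least exponential in the dimension, our algorithms do not replace contractive couplings where those are available. We also count only target evaluations. Direct computation of $A_x$ and $A_y$ takes order $M^2$ proposal-density calculations, and we do not know whether total running time can match the evaluation bounds in general.

Two further questions stand out. The first is whether rapidly mixing random walk Metropolis can be coupled at polynomial cost on every log-concave target. The second is whether a superpolynomial lower bound survives when both the Hessian bound and the Poincaré constant are independent of dimension.

## A Appendix

### A.1 Meeting time and computation cost of $\bar P_{\mathrm B}$

We first show that most point masses mix quickly, despite the atom of the MH kernel.

**Lemma 2.** *For a $(\gamma,\beta,K)$-chain and $\varepsilon\in(0,1)$,*
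$$\int\|P^T(x,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(dx)\le\varepsilon\qquad\text{whenever}\qquad T\ge\frac C{\gamma\beta}\log\frac{2K}{\gamma\beta\varepsilon}.$$

*Proof.* Write $P=F+H$, where $F(x,dy)=k_K(x,y)\pi(dy)$. Both kernels are nonnegative and reversible. Put $b=F1$, so that $0\le b\le1$ and $\pi(b)\ge\beta$.

Take $g\ge0$ with $\|g\|_2=1$, and let $v=\operatorname{Var}_\pi g$. The spectral gap gives $\langle g,Hg\rangle\le\langle g,Pg\rangle\le1-\gamma v$. Reversibility and $2g(x)g(y)\le g(x)^2+g(y)^2$ give $\langle g,Hg\rangle\le1-\pi(bg^2)$. If $v\le\beta/9$, then
$$\pi(bg^2)^{1/2}\ge\sqrt{\beta(1-v)}-\sqrt v\ge\sqrt\beta/2.$$
In either case $\langle g,Hg\rangle\le1-\gamma\beta/9$. Since $H$ is self-adjoint with a nonnegative kernel, $\|H\|\le1-\gamma\beta/9$.

For $1\le t\le T$, splitting at the first use of $F$ gives
$$P^t=H^t+\sum_{j<t}H^jFP^{t-j-1}.$$
Started from any $x$, the sum has mass at most $1$ and density at most $tK$ with respect to $\pi$. The $L^2$ norm of that density is at most $\sqrt{tK}$. Applying $P^{T-t}$ yields
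$$\|P^T(x,\cdot)-\pi\|_{\mathrm{TV}}\le H^t1(x)+\tfrac12\sqrt{tK}\,(1-\gamma)^{T-t}.$$
Take $t=\lceil9(\gamma\beta)^{-1}\log(2/\varepsilon)\rceil$. After integration over $\pi$, each term is at most $\varepsilon/2$. ∎

Let $\mathcal B=\{x:\|P^T(x,\cdot)-\pi\|_{\mathrm{TV}}>\beta/4\}$. By Lemma 2 and Markov's inequality, we can choose $C_0$ in (1) so that
$$\pi(\mathcal B)\le2^{-9}\qquad\text{and}\qquad(1-\gamma)^T\le2^{-9}.\tag{3}$$

**Lemma 3.** *With the tuning (1), $\Lambda(A_x\wedge A_y)\ge\beta/8$ for all $x,y\notin\mathcal B$.*

*Proof.* Condition on $z\notin\mathcal B$. Let $\eta_x\in[0,1]$ be the density of the measure $P^T(x,\cdot)\wedge\pi$ with respect to $P^T(x,\cdot)$, and define $\eta_z$ likewise. Put
$$\Psi_{ij}=\eta_x(u_T^i)\,k_K(u_T^i,v_T^j)\,\eta_z(v_T^j),\qquad\bar\Psi=M^{-2}\sum_{i,j}\Psi_{ij}\le A_x.$$
Each of the two minimum measures falls short of $\pi$ by mass at most $\beta/4$. Since $k$ integrates to at most $1$ in either argument, $\psi:=\mathbb E\Psi_{ij}\ge\beta/2$.

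For the same reason, the conditional mean of $\Psi_{ij}$ given either endpoint is at most $1$. Terms sharing exactly one index thus have covariance at most $\psi$. Terms sharing no index are independent, and $\mathbb E\Psi_{ij}^2\le K\psi$. Chebyshev's inequality gives
$$\mathbb P(\bar\Psi<\psi/2)\le\frac4\psi\Big(\frac K{M^2}+\frac2M\Big)\le\frac16.$$
The same argument applies to $A_y$. Given $z\notin\mathcal B$, we therefore have $A_x\wedge A_y\ge\beta/4$ with probability at least $2/3$. Finally, $\pi(\mathcal B^c)\ge3/4$. ∎

*Proof of Theorem 1.* We use the expander-walk argument of Ajtai et al. (1987). By (3), for $t\ge T$,
$$\|1_{\mathcal B}P^t1_{\mathcal B}\|\le\pi(\mathcal B)+(1-\gamma)^t\le2^{-8}.$$
So either chain lies in $\mathcal B$ at $i$ specified block starts with probability at most $W2^{-8i}$. A union bound over subsets shows that it lies in $\mathcal B$ at $j/4$ or more of the first $j$ block starts with probability at most $W2^j2^{-2j}$.

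Outside these two events, at least $j/2$ blocks begin with both chains outside $\mathcal B$. By Proposition 1 and Lemma 3, each such block ends in agreement with conditional probability at least $\beta/8$. The probability that the first $\lceil j/2\rceil$ such blocks occur and all fail is at most $e^{-\beta j/16}$. This proves the tail bound.

Summing the tail bound, truncated at $1$, shows that the expected number of blocks is $O(\beta^{-1}+\log W)$. Each block has conditional expected cost $O(MT)$. ∎

### A.2 Validity and computation cost of $\bar P_{\mathrm H}$

*Proof of Theorem 2.* The target has no atoms. Indeed, an atom is never proposed, so by stationarity it is never left. The gap would force it to have mass one, contradicting $\beta>0$.

For any set $E$, the gap gives $\gamma\pi(E)(1-\pi(E))\le\int_E(1-r)\,d\pi$. Taking sets of small measure shows that $1-r\ge\gamma$ almost everywhere. Hence
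$$\theta:=\pi\big(r(1-r)\big)\ge\gamma\bar r.$$

**Validity.** The list $(\xi_i)$ is the jump chain, with transition density $f(x,\cdot)/(1-r(x))$, and we may regard it as drawn in advance. Given the list, each position process moves from $i$ to $i+1$ with probability $1-r(\xi_i)$ and otherwise stays. Running two such processes independently until they agree, and together afterwards, preserves both conditional laws. Each path up to the deterministic switching time is therefore an MH path. Continuing from the endpoints by Proposition 1 preserves the marginals.

**Failure probability.** Let $p_t$ be the probability that the positions have not agreed after $t$ iterations of Step 3. Given the list, let $I_t,I'_t$ be independent position processes started at $0$. The difference $I_{t+1}-I'_t$ starts nonnegative and changes by at most one per step. After it first vanishes, its law is symmetric. Since $I_t-I'_t$ is also symmetric,
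$$p_t=\mathbb E\big[\operatorname{sgn}(I_{t+1}-I'_t)-\operatorname{sgn}(I_t-I'_t)\big].$$
The expression in brackets is the indicator that $I$ first reaches position $I'_t$ or $I'_t+1$ at time $t+1$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of independent integer variables with largest point probabilities $\alpha_j$ has all point probabilities at most $C(\sum_j(1-\alpha_j))^{-1/2}$. The holding time at $\xi_j$ is geometric, with $\alpha_j=1-r(\xi_j)$. Conditioning on the list and on $I'$ gives
$$p_t\le\mathbb E\big[1\wedge C\Sigma_t^{-1/2}\big],\qquad\Sigma_t=\sum_{j<I'_t}r(\xi_j).$$

In terms of the stationary chain $Z_i=\xi_{I'_i}$, we have $\Sigma_t=\sum_{i<t}r(Z_i)1(Z_{i+1}\ne Z_i)$. Each summand has mean $\theta$ and variance at most $\theta$. The covariance at lag $j\ge1$ is at most $(1-\gamma)^{j-1}\theta$. Thus $\operatorname{Var}\Sigma_t\le3t\theta/\gamma$, and Chebyshev's inequality gives
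$$p_t\le1\wedge\Big(\frac C{\sqrt{\theta t}}+\frac{12}{\gamma\theta t}\Big)\le\frac C{\sqrt{\gamma\theta t}}\le\frac C{\gamma\sqrt{\bar r\,t}}.$$

**Cost.** Summing over $t$ shows that Steps 1–3 cost $O(K^{1/4}/(\gamma\sqrt{\bar r}))$ in expectation. The block coupling is used with probability $p\le CK^{-1/4}/(\gamma\sqrt{\bar r})$. Conditional on that event, both current states have laws at most $\pi/p$. By Theorem 1, its contribution to the expected cost is
$$O\big(K^{1/2}T\beta^{-1}\,p\,(\beta^{-1}+\log(1/p))\big).$$
The inequality $p\log(1/p)\le p\log K+1/K$ completes the proof. ∎

### A.3 Smoothness and mixing of the hard examples

*Proof of Proposition 2.* Positivity and smoothness follow from (2).

**Comparison with a mixture.** The Hessian of $V$ has eigenvalues $h'(|x'|)$ and $h(|x'|)/|x'|$, which lie in $[1/R,1]$. Moreover,
$$V(x')\le\frac{|x'|^2}2\wedge\Big(2a_0|x'|+\frac{|x'|^2}{2R}\Big).$$
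We have $V=|x'|^2/2$ on $|x'|\le a_0$, and $V\ge a_0|x'|/2\ge2\|x'\|_1$ outside that ball. Hence the funnel mass $w_0=\varphi_m(0)\int e^{-V}$ lies in $[1,2]$. Let $\mu_0$ be the normalized funnel component on $\mathbb R^d$. It satisfies $\mathrm N(0,I_d)\le2\mu_0$.

For $i\ge1$, let $\mu_i=\mathrm N((c_i,0),I_d)$ and $w_i=1$. Removing the cutoffs from (2) gives $\tilde p=\sum_{i\ge0}w_i\mu_i$. If $u=|x'-c_i|\ge\rho/2$, then $|x'|\le u+R$, so
$$\frac{u^2}2-V(x')\ge\frac{u^2}2-2a_0u-\frac{u^2}R-(2a_0+1)R\ge\frac{s^4}{32}\ge\log n_c$$
for $m_0$ large. The cutoffs therefore remove, pointwise, no more than the funnel term. Consequently
$$p_G\le\tilde p\le2p_G.\tag{4}$$
The normalized mixture $\tilde\pi$ thus satisfies $1/2\le\pi_G/\tilde\pi\le2$.

**Hessian.** For $|x'|>2R$ only the funnel contributes. For $|x'|\le2R$ we have $|\nabla V|\le2a_0+2\le\rho$. On this region, the gradient and Hessian of each summand in the brackets of (2) are bounded by $C\rho$ and $C\rho^2$ times its untruncated version. By (4), $\|\nabla^2\log p_G\|\le C\rho^2$.

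**Spectral gap.** We use a decomposition argument in the style of Madras and Randall (2002). For a finite measure with density $\mu$, put
$$\mathcal E_\mu(g)=\tfrac12\iint(\mu(x)\wedge\mu(y))\,q(x,y)\,(g(x)-g(y))^2\,dx\,dy.$$
This form is increasing, homogeneous, and superadditive in $\mu$. Theorem 1 of Andrieu et al. (2024) implies that if a probability density satisfies $\lambda I\preceq-\nabla^2\log\mu\preceq I$, then for our proposal
$$\operatorname{Var}_\mu g\le C(d/\lambda)\,\mathcal E_\mu(g).\tag{5}$$
This applies to $\mu_0$ with $\lambda=1/R$, and to the other components with $\lambda=1$.

Write $g_i=\mu_i(g)$. Let $g_{[v]}$ be the mean of $g$ under $\mathrm N((z_v,0),I_d)$, and let $\bar g$ be the average of these $n$ values. Let $S_e$ be the sum of $\operatorname{Var}_{\mu_i}g$ over the centers of edge $e$, and put $S=\sum_eS_e$.

Consecutive centers are at most $1$ apart, so their Normal laws have $\chi^2$ divergence at most $2$. Two applications of Cauchy–Schwarz give $(g_i-g_j)^2\le2RS_e$ for any centers $i,j$ of $e$. The eigenvalue bound on $G$ then gives
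$$\sum_v(g_{[v]}-\bar g)^2\le10\sum_{e=uv}(g_{[u]}-g_{[v]})^2\le20RS.$$
Also $(g_0-g_{[1]})^2\le2\operatorname{Var}_{\mu_0}g$, because $z_1=0$. Compare each center with an endpoint of its edge, and the funnel with vertex $1$. This yields
$$(w_0+n_c)\operatorname{Var}_{\tilde\pi}g\le\sum_{i\ge0}w_i\big[\operatorname{Var}_{\mu_i}g+(g_i-\bar g)^2\big]\le C\big(R^2S+\operatorname{Var}_{\mu_0}g\big).\tag{6}$$

By (5) and superadditivity, $\operatorname{Var}_{\tilde\pi}g\le CdR^2\mathcal E_{\tilde\pi}(g)$. The comparison (4) transfers this to $\pi_G$. The operator $P_G$ is positive semidefinite, since $\pi_G(x)\wedge\pi_G(y)$ and $q(x,y)$ are both positive semidefinite kernels and rejection adds a nonnegative multiplier. This proves the stated value of $\gamma$.

For the Poincaré constant, use the strongly log-concave Poincaré inequality $\operatorname{Var}_\mu g\le\lambda^{-1}\mu(|\nabla g|^2)$ in (6), in place of (5).

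**Acceptance and $K$.** The functional $\iint(\mu(x)\wedge\mu(y))q(x,y)\,dx\,dy$ is also increasing, homogeneous, and superadditive. For a probability density it equals $1-\mathbb E\|\mu-\mu(\cdot+\Xi)\|_{\mathrm{TV}}$, where $\Xi\sim\mathrm N(0,I_d/d)$. For each Normal component this is at least $1-0.4\,\mathbb E|\Xi|\ge0.6$. The stationary acceptance rate of $P_G$ is therefore at least $0.3\,n_c/(n_c+2)$.

We have $k(x,y)\le d^{d/2}\varphi_d(0)/\pi_G(x)$. If $|x-(c_i,0)|^2\le2d$ for some $i$, then (4) gives
$$k(x,y)\le2(n_c+2)(e\sqrt d)^d\le K.$$
By Chebyshev's inequality and (4), the remaining points $x$ have probability at most $4/d+4/n_c$. Thus $\beta=1/4$ is valid for $m_0$ large.

**Rejection.** Projecting onto the last $d-m\ge d/2$ coordinates gives
$$\bar r\ge\mathbb E\|\mathrm N(0,I)-\mathrm N(\Xi'',I)\|_{\mathrm{TV}}\ge c.\qquad∎$$

### A.4 The lower bound for independent starts

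**Simulating the evaluations.** A *request* names a vertex and one of the three matchings, and reveals the partner of that vertex.

To answer an evaluation at $x$, list all pairs $\{u,v\}$, whether edges or not, whose segments are at distance at most $\rho$ from $x'$. This list does not depend on $G$. If it is empty, only the funnel contributes near $x$. Otherwise, take its first pair and request all partners of both vertices. By Lemma 1, every listed pair meets the first one. So at most six requests reveal every edge within $\rho$ of $x'$, and these edges determine $p_G$ in a neighborhood of $x$.

A draw from $\pi_G$ needs at most one request. All truncated components in (2) have the same mass, so the probability of choosing the funnel does not depend on $G$. By (4), it is at most $4/n_c\le1/n$. If the funnel is not chosen, pick a uniform *seed* vertex and a uniform matching, and request the partner. Then sample a uniformly chosen component on that edge.

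**The revealed graph.** The following estimate is the analogue, for matchings, of Biswas et al. (2021, Lemma 4.8). Temporarily let $G$ be uniform on all triples. Stop the procedure after $N'\le N$ evaluations, where $N'\ge1$ is a stopping time.

Mark the seeds at the outset, and mark each vertex that is later named or returned. A *collision* occurs when a request reveals a new edge whose other endpoint is already marked.

At most $2i$ vertices are marked before request $i$. Given the past, a new partner is uniform among the other vertices whose partner in that matching is unrevealed. Request $i$ therefore causes a collision with conditional probability at most $4i/n$. Summing over the at most $6N'+2$ requests gives
$$\mathbb P(\text{collision})\le C\,\mathbb E[N'^2]/n.\tag{7}$$
Without a collision, each revealed edge attaches a previously unmarked vertex. The revealed graph is then a forest, and distinct seeds lie in different components.

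**From continuous paths to walks.** Call $x$ *regular* if $x'$ is within $\rho$ of the segment of an edge of $G$. Choose measurably such an edge $e(x)$ and a point $\bar x$ on its segment with $|\bar x-x'|\le\rho$. Let $\nu(x)$ be an endpoint of $e(x)$ nearest to $\bar x$. Put $\nu(x)=1$ at all other points.

**Lemma 4.** *If $x,y$ are regular and $|x'-y'|\le\rho$, then $\nu(x)$ and $\nu(y)$ are equal, or are joined by $e(x)$ or $e(y)$.*

*Proof.* Since $|\bar x-\bar y|\le3\rho$, the two edges share an endpoint $u$. The claim can fail only if $e(x)=uv$, $e(y)=uw$, $\nu(x)=v$, and $\nu(y)=w$, with $v\ne w$.

In that case write $\bar x=z_u+\lambda(z_v-z_u)$ and $\bar y=z_u+\lambda'(z_w-z_u)$. By symmetry we may assume $\lambda\ge\lambda'\ge1/2$. Dilating about $z_u$ by $1/\lambda$ puts $z_v$ within $6\rho$ of $[z_u,z_w]$. This contradicts Lemma 1, applied to a segment from $z_v$ to any fourth vertex. ∎

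Call a path *tame* if all its states are regular and every step moves $x'$ by at most $\rho$. Irregular points carry only funnel mass. A proposal moves $x'$ by more than $\rho$ with probability at most
$$\mathbb P(\chi_m^2>\rho^2)\le2^{m/2}e^{-\rho^2/4}\le1/n.$$
So a stationary path of $t$ steps fails to be tame with probability at most $2(t+1)/n$. Every output state counts as an evaluation. By Lemma 4, the labels $\nu$ along a tame output path therefore form a walk, with holding, in the revealed graph.

*Proof of Theorem 3(a).* At most $N$ states are output within $N$ evaluations. Suppose that the initial draws come from tube components with distinct seeds, that both output paths are tame, and that there is no collision.

The edge used to draw $X_0$ shares an endpoint with $e(X_0)$, so all labels of $X$ lie in the revealed component of its seed. The same holds for $Y$. These components are different, so the paths have no common state.

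The collision probability is at most $CN^2/n$ by (7). Conditioning on $\mathcal G$ increases it by at most a factor of two. For each $G\in\mathcal G$, the other conditions fail with probability at most $CN/n$, or $CN/n+2\delta$ under approximate marginals. This proves the probability bounds. Taking $N$ to be a small multiple of $\sqrt n$ gives the bound on expected cost. ∎

### A.5 The lower bound for a common start

*Proof of Theorem 3(b).* By Lemma 2 and Proposition 2, we can choose $\ell=\lceil Cds^6\log K\rceil\ge\log n$ such that, for all $G\in\mathcal G$ and $j\ge\ell$,
$$\int\|P_G^j(x,\cdot)-\pi_G\|_{\mathrm{TV}}\,\pi_G(dx)\le n^{-2}.\tag{8}$$
Put $N=\lfloor\sqrt n\rfloor$. Since $\mathcal C\ge L\ge1$, the theorem is immediate if $L>N$ or $\ell^3>c_1n^{1/4}$, where $c_1$ is a small absolute constant. Assume neither holds. In Steps 1–3, fix $G\in\mathcal G$.

**Step 1: depth is a sum of local terms.** Any sequence of labels $\nu_{0:t}$ is a walk, with holding, on the complete graph. Lift it to the universal cover of that graph, which is a tree. Let $D(\nu_{0:t})$ be the distance between the ends of the lift. Equivalently, $D$ is the length left after deleting holds and cancelling backtracks. Define
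$$\zeta_i=D(\nu_{(i-\ell)_+:i+1})-D(\nu_{(i-\ell)_+:i})\in\{-1,0,1\},\qquad S_t=\sum_{i<t}\zeta_i.$$

Call the sequence *escaping* if $\nu_i\ne\nu_{i+j}$ whenever $\ell\le j\le2\ell$ and $0\le i\le t-j$. We claim that an escaping sequence satisfies
$$S_t=D(\nu_{0:t})\ge t/\ell-1.\tag{9}$$

First, its lift never returns to a vertex after a lag of $\ell$ or more. Otherwise take such a return with the smallest lag $j$, which must exceed $2\ell$. If the vertex is also visited in between, one of the two resulting returns has lag in $[j/2,j)$. If it is not, the walk leaves and returns through the same neighbor, giving a return of lag $j-2$. Both cases contradict minimality.

In a tree, crossing an edge increases the distance from the start exactly when that edge has been crossed an even number of times before. By the previous paragraph, all earlier crossings lie in the last $\ell$ steps. This gives the equality in (9).

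Finally, every time in $\{0,\dots,t\}$ lies between the first and last visits to some vertex of the geodesic joining the ends of the lift. Each such interval contains at most $\ell$ times. Hence $t+1\le\ell(D+1)$, which proves the claim.

**Step 2: depth has positive speed.** A draw from the tube of an edge can have label $v$ only if that edge meets an edge at $v$. There are at most nine such edges, each of probability at most $2/(3n)$. Including the funnel, $\pi_G(\nu=v)\le7/n$.

For a stationary chain with labels $\nu_i=\nu(X_i)$, (8) now gives $\mathbb P(\nu_i=\nu_{i+j})\le8/n$ for $j\ge\ell$. Thus a stationary path of at most $2N$ steps is tame and has escaping labels, except with probability at most
$$b:=C\ell/\sqrt n.$$

For $i\ge\ell$, the variables $\zeta_i$ have a common mean $\kappa$. By (9) and $|S_N|\le N$,
$$\ell+(N-\ell)\kappa\ge\mathbb ES_N\ge N/\ell-1-2Nb.$$
For $c_1$ small we have $b\le1/(8\ell)$ and $N\ge8\ell^2$. It follows that $\kappa\ge1/(2\ell)$.

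**Step 3: the two clocks sometimes disagree.** Fix $t\in[N,2N]$. Split the indices $\ell\le i<t$ into residue classes modulo $2\ell+1$. Within a class, the windows $X_{i-\ell:i+1}$ are separated by $\ell$ steps. By (8), the joint law of $j$ such windows is within $j/n^2$ of the product of their laws in total variation.

By Hoeffding's inequality, the sum of the $j$ variables $\zeta_i$ in a class is therefore within $2\sqrt{j\log n}$ of its mean, except with probability at most $(j+2)/n^2$. Summing over the classes and including the first $\ell$ terms gives
$$\mathbb P(|S_t-\mathbb ES_t|>\Delta)\le CN/n^2,\qquad\Delta=C\ell\sqrt N.$$

Apply this to each of the two coupled paths, and put $Z=S^X_{N+L}-S^Y_N$. Both paths are stationary chains, so $\mathbb EZ=L\kappa$. Also $|Z|\le3N$. Hence
$$L\kappa\le(L\kappa+2\Delta)\,\mathbb P(Z\ne0)+C/n.$$
Since $L\kappa\ge1/(2\ell)$, we obtain
$$\mathbb P(Z\ne0)\ge\frac c{\ell\Delta}\ge\frac c{\ell^2n^{1/4}}.\tag{10}$$

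**Step 4: a cheap meeting makes the clocks agree.** Suppose that $\mathcal C\le N$ and no collision occurs before the announcement. Suppose also that $X_{0:N+L}$ and $Y_{0:N}$ are tame with escaping labels.

Then $\tau\le N$, and the labels of $X_{0:\tau+L}$ and $Y_{0:\tau}$ are two walks in the revealed forest with the same endpoints. After deleting holds and cancelling backtracks, they coincide. Their continuations are identical, so the walks up to times $N+L$ and $N$ have the same value of $D$. By (9), $Z=0$.

Now average over $G\in\mathcal G$, and apply (7) with $N'=\mathcal C\wedge N$. On $\mathcal G$ we use $N'^2\le N\mathcal C$. The complement of $\mathcal G$ has probability $O(1/n)$, and there $N'^2\le n$. Together with Markov's inequality, this gives
$$\mathbb P(Z\ne0)\le\frac{\mathbb E\,\mathcal C}N+\frac{C(N\,\mathbb E\,\mathcal C+1)}n+2b\le\frac{C(\mathbb E\,\mathcal C+\ell)}{\sqrt n}.$$
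Comparing with (10) yields $\mathbb E\,\mathcal C\ge cn^{1/4}/\ell^2-\ell$. For $c_1$ small, the first term is at least twice the second. Hence $\mathbb E\,\mathcal C\ge cn^{1/4}/\ell^3$, as required. ∎
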